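\documentclass[12pt,notitlepage]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Z}{\mathcal{Z}_{n}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Differential Test Scores and Peer Effects:\\
A Short Proof of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kuersteiner, Prucha and Zeng (2024)
that linear and quadratic moments of quasi-differenced test scores identify the
peer effect. The idea is to compare the filtered residual directly with the
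true innovation. A difference of squares shows that the expected quadratic
moment, multiplied by the error in the peer parameter, is the mean of a
positive definite quadratic form. The moment therefore has a single root. The
proof needs no determinant, no spectral decomposition and no closed form for
the filter. When the quadratic moment is built from the weight matrix, the same
argument covers symmetric networks and student level heteroskedasticity.
\end{abstract}

\section{Introduction}

We revisit the identification of peer effects from two tests of closely related
skills. \citet{KPZ2024}, henceforth KPZ, observe that a quasi-difference of the
two scores removes ability, teacher effects and whatever else is common to both
tests. What remains is a linear equation whose disturbance is a moving average
of the idiosyncratic shocks of classmates. Their main result, Theorem 5.1,
states that a set of linear moments together with one quadratic moment
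identifies all parameters of this equation, without random assignment and for
any admissible choice of variance weights.\footnote{Numbered references to KPZ
follow the version in which identification is treated in Section 5.} We prove
that theorem in full by a simpler route.

The difficulty lies in the quadratic moment. It is nonlinear in the peer
parameter $\rho$, and a second root has to be ruled out. KPZ do this by
calculation, in Lemmas E.1 and E.2 of their online appendix. They develop the
algebra of the within and between class projections, use it to write the filter
in closed form, evaluate a trace, and factor the resulting rational function of
$\rho$, its true value $\rho_{0}$ and class size. For the linear moments they
bound a partitioned determinant by means of eigenvalue estimates. We know of no
other proof of the theorem.

Our argument never solves for the filtered residual. Within a class, the
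residual $u$ and the innovation $e$ are linked by
$(I+\rho M)u=(I+\rho_{0}M)e$, where $M$ is the peer weight matrix. Two
subtractions turn this into
\[
(\rho_{0}-\rho)\,(u'Mu-e'Me)
=(u-e)'\left[(I+\rho M)+(I+\rho_{0}M)\right](u-e).
\]
The matrix in brackets is positive definite and $e'Me$ has mean zero, so the
mean of $u'Mu$ can vanish only at $\rho=\rho_{0}$. Every other quadratic moment
allowed by KPZ reduces to this one, because relabeling the students in a class
leaves the covariance matrix of $u$ unchanged. The linear moments are handled
by partialling out the covariates.

Identification in group interaction models has been studied extensively since
\citet{Manski1993}. \citet{Lee2007} exploits variation in group size and
\citet{Graham2008} contrasts variances across group types. Linear and quadratic
moments for network models go back to \citet{KP1998,KP1999}.
\citet{KP2010} and \citet{LinLee2010} use matrices with zero diagonal to make
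quadratic moments robust to heteroskedasticity, and \citet{DT2013} consider GMM
with moving average disturbances. In an autoregressive model, where a single
quadratic moment generally has a second root, \citet{KuP2020} obtain
identification from a rank condition on several such moments. Apart from KPZ,
the closest papers are \citet{KPZ2023} and \citet{Zeng2026}. The first obtains
a unique root from monotonicity in the peer parameter, after computing within
and between variances explicitly. The second identifies an autoregressive peer
effect from one quadratic moment under unknown heteroskedasticity and
conditional random assignment.

The tools we use are classical. Partialling out is due to \citet{FW1933} and
\citet{Lovell1963}, and the same residualized instrument is implicit in the
determinant of KPZ. The two subtractions are the resolvent identity. The
resulting sign expresses the convexity of the matrix fractional function
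$\rho\mapsto r'(I+\rho M)^{-1}r$, see \citet[Section 3.1.7]{BV2004}, whose
derivative at $r=(I+\rho M)u$ is $-u'Mu$. Our contribution is the observation
that this identity, combined with relabeling, replaces the explicit
calculation. None of the results just cited is assumed below.

Section \ref{sec:model} sets out the model and the moment functions. Section
\ref{sec:id} states the theorem and two by-products of its proof, and Section
\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Model}\label{sec:model}

\subsection{Scores and Peer Effects}

There are $n$ students in $C$ classes, and class $c$ has $n_{c}\geq2$ members.
As in KPZ, class sizes are treated as given. A subscript $c$ selects the block
of a vector or matrix that belongs to class $c$. Peers enter through the
leave-out mean,
\begin{equation}
M=\diag_{c=1}^{C}(M_{c}),\qquad
M_{c}=\frac{\one_{c}\one_{c}'-I_{c}}{n_{c}-1},\label{eq:M}
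\end{equation}
where $\one_{c}$ is a vector of ones. The entries $m_{ij}$ of $M_{c}$ are
symmetric and nonnegative, and each row sums to one. Hence
\begin{equation}
|x'M_{c}x|\leq\sum_{i,j}m_{ij}\frac{x_{i}^{2}+x_{j}^{2}}{2}=x'x,\label{eq:norm}
\end{equation}
and $I_{c}+\rho M_{c}$ is positive definite whenever $|\rho|<1$.

Let $y_{t}$ be the vector of scores on test $t=1,2$, and let $y_{it}^{*}$ be
the latent performance of student $i$ on that test. The $n\times p$ matrix $X$,
written $\underline{X}$ by KPZ, contains the covariates and their peer
averages. The $n\times1$ vector $z$ is an excluded instrument. There are three
nested information sets $\Z\subseteq\Z^{*}\subseteq\mathcal{F}_{n,i,t}$. The
first is generated by $X$ and $z$. The second adds the class assignment, class
effects, measurement errors and baseline ability. The third adds all latent
performances except $y_{it}^{*}$.

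\begin{assumption}\label{as:model}
There are $\Z^{*}$-measurable variables $\kappa_{i}$ and constants $f_{1,0}$
and $f_{2,0}=1$ such that
$E[y_{it}^{*}|\mathcal{F}_{n,i,t}]=\kappa_{i}f_{t,0}$. With
$u_{it}=y_{it}^{*}-\kappa_{i}f_{t,0}$, the scores satisfy
\begin{equation}
y_{t}=\mu^{*}f_{t,0}+X\beta_{t,0}+(I+\rho_{0}M)u_{t},\qquad t=1,2,
\label{eq:levels}
\end{equation}
where $|\rho_{0}|<1$ and $\mu^{*}$, $u_{1}$, $u_{2}$ are square integrable.
\end{assumption}

The vector $\mu^{*}$ collects the unobservables common to both tests. It may
depend in any way on $X$, $z$ and the class assignment.\footnote{Equation
\eqref{eq:levels} is equation (13) of KPZ, from which their proof also starts.
In their Assumption 3 the class effect and the measurement error appear without
the factor $f_{t}$. Their Section 5 takes the model to be the one with this
factor, and so do we. The two agree when $f_{1,0}=1$.}

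\begin{assumption}\label{as:var}
Each class has a $\Z$-measurable type $\tau_{c}\in\{1,\ldots,J\}$. For
$\gamma\in\Gamma=[K_{\gamma}^{-1},K_{\gamma}]^{J}$, where $1<K_{\gamma}<\infty$,
let $\Omega(\gamma)=\diag_{c=1}^{C}(\gamma_{\tau_{c}}^{2}I_{c})$. The
innovation $\epsilon=u_{1}-f_{1,0}u_{2}$ satisfies
$\Var(\epsilon|\Z^{*})=\Omega(\gamma_{0})$ for some $\gamma_{0}\in\Gamma$.
\end{assumption}

\subsection{Moment Conditions}

Subtracting $f_{1,0}y_{2}$ from $y_{1}$ removes $\mu^{*}$. With
$\delta_{0}=\beta_{1,0}-f_{1,0}\beta_{2,0}$ we obtain
\begin{equation}
y_{1}=f_{1,0}y_{2}+X\delta_{0}+(I+\rho_{0}M)\epsilon.\label{eq:diff}
\end{equation}
Since $E[u_{it}|\mathcal{F}_{n,i,t}]=0$, iterated expectations give
$E[\epsilon|\Z^{*}]=0$, and then, as $\Omega(\gamma_{0})$ is $\Z$-measurable,
\begin{equation}
E[\epsilon|\Z]=0,\qquad E[\epsilon\epsilon'|\Z]=\Omega(\gamma_{0}).
\label{eq:eps}
\end{equation}

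The parameter $\theta=(\rho,f_{1},\delta')'$ ranges over a set
$\Theta\subseteq(-1,1)\times\mathbb{R}\times\mathbb{R}^{p}$ that contains
$\theta_{0}=(\rho_{0},f_{1,0},\delta_{0}')'$. The filter and the filtered
residual are
\[
V=V(\rho,\gamma)=\Omega(\gamma)^{-1/2}(I+\rho M)^{-1},\qquad
u^{+}=u^{+}(\theta,\gamma)=V(y_{1}-f_{1}y_{2}-X\delta).
\]
Block $c$ of $V$ is $\gamma_{\tau_{c}}^{-1}(I_{c}+\rho M_{c})^{-1}$, so $V$ is
symmetric and positive definite. With $H=[X,z]$ and an $n\times n$ matrix $A$,
the moment vector is
\begin{equation}
m_{n}(\theta,\gamma)=n^{-1/2}
\begin{pmatrix}H'u^{+}\\ u^{+\prime}Au^{+}\end{pmatrix}.\label{eq:moments}
\end{equation}

\section{Identification}\label{sec:id}

We need one condition on each of the two instruments $A$ and $H$.

\begin{assumption}\label{as:A}
The matrix $A=\diag_{c=1}^{C}(A_{c})$ is $\Z$-measurable, has zero diagonal,
and satisfies $a_{c}\equiv\one_{c}'A_{c}\one_{c}/n_{c}>0$ for every $c$.
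\end{assumption}

\begin{assumption}\label{as:rank}
Almost surely, $X$ has full column rank and, for all $\theta\in\Theta$ and
$\gamma\in\Gamma$,
\[
\tilde{z}'V\,E[y_{2}|\Z]\neq0,\qquad\text{where}\quad
\tilde{z}=z-X(X'VX)^{-1}X'Vz.
\]
\end{assumption}

Assumptions \ref{as:model}--\ref{as:rank} follow from Assumptions 3--8 of KPZ.
Only the rank condition looks different. KPZ bound
$n^{-1}|E[(V^{1/2}z)'QV^{1/2}y_{2}|\Z]|$ away from zero uniformly in $\rho$ and
$\gamma$, where $Q=I-V^{1/2}X(X'VX)^{-1}X'V^{1/2}$. Multiplying out gives
$(V^{1/2}z)'QV^{1/2}=\tilde{z}'V$, so their condition implies ours. We do not
need compactness of $\Theta$, their uniform bounds on $H$, $A$ and class size,
or their requirement that $A_{c}$ be a symmetric function of $M_{c}$.

The one algebraic fact behind the proof involves no probability.

\begin{lem}\label{lem:key}
Let $M$ be any symmetric matrix, suppose that $(I+\rho M)u=(I+\rho_{0}M)e$,
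and put $d=u-e$. Then
\begin{align}
(I+\rho M)d&=(\rho_{0}-\rho)Me,\label{eq:d}\\
(\rho_{0}-\rho)(u'Mu-e'Me)&=d'\left[(I+\rho M)+(I+\rho_{0}M)\right]d.
\label{eq:key}
\end{align}
\end{lem}

In words, a filter that is too weak raises the cross products of classmates'
residuals, and one that is too strong lowers them. The following is Theorem 5.1
of KPZ.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{as:model}--\ref{as:rank} hold. Then almost surely, for
all $\gamma\in\Gamma$ and all $\theta\in\Theta$,
\[
E[m_{n}(\theta,\gamma)|\Z]=0\quad\text{if and only if}\quad\theta=\theta_{0}.
\]
\end{thm}

The theorem includes the model without covariates, in which $\tilde{z}=z$. If
$z$ is also constant within classes, then $Mz=z$ and
$Vz=\Omega(\gamma)^{-1/2}z/(1+\rho)$, so the rank condition becomes
$E[y_{2}'\Omega(\gamma)^{-1/2}z|\Z]\neq0$. This holds for $z=\one_{n}$ when
scores are nonnegative and their sum has positive conditional mean. Lemma 5.1
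and Corollary 5.1 of KPZ follow.

For their consistency result, KPZ also use the explicit calculation to keep the
quadratic moment away from zero uniformly in $n$. Lemma \ref{lem:key} supplies
such a bound as well.

\begin{cor}\label{cor:sep}
Suppose Assumptions \ref{as:model}--\ref{as:A} hold, with
$a_{c}\geq\underline{K}_{a}>0$ and $n_{c}\leq\bar{n}$ for all $c$. Then almost
surely, at $f_{1}=f_{1,0}$ and $\delta=\delta_{0}$ and for all $|\rho|<1$ and
$\gamma\in\Gamma$,
\[
n^{-1}\left|E[u^{+\prime}Au^{+}|\Z]\right|\geq
\frac{\underline{K}_{a}(1-|\rho_{0}|)}{4K_{\gamma}^{4}(\bar{n}-1)}\,
|\rho-\rho_{0}|.
\]
\end{cor}

The equal weights in \eqref{eq:M} and the common variance within a class serve
only to reduce $A_{c}$ to a multiple of $M_{c}$. If $A_{c}$ has that form from
the start, both can be dropped.

\begin{cor}\label{cor:net}
Theorem \ref{thm:main} remains true after the following changes are made
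together. Each $M_{c}$ is any nonzero symmetric $\Z$-measurable matrix with
zero diagonal and spectral norm at most one. Assumption \ref{as:A} is replaced
by $A_{c}=a_{c}M_{c}$ for some $\Z$-measurable $a_{c}>0$. In Assumption
\ref{as:var}, $\Var(\epsilon|\Z^{*})$ is any diagonal matrix with positive
diagonal entries.
\end{cor}

KPZ introduce $M_{c}$ as a general matrix with zero diagonal, but adopt the
leave-out mean in their Section 2.2 and rely on it in their proof. The theorem
must be read in that way, because it is false if both $M_{c}$ and $A_{c}$ are
left general. To see this, seat four students in a circle and give weight $1/2$
to each neighbor, so that $M_{c}$ has eigenvalues $1,0,0,-1$. The matrix
$A_{c}=M_{c}^{2}-I_{c}/2$ is a symmetric function of $M_{c}$ with zero diagonal
and $a_{c}=1/2$. With $\Omega(\gamma)=\Omega(\gamma_{0})=I$, each such class
contributes
\[
\tr\left[A_{c}(I_{c}+\rho M_{c})^{-2}(I_{c}+\rho_{0}M_{c})^{2}\right]
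=\frac{1}{2}\left[\left(\frac{1+\rho_{0}}{1+\rho}\right)^{2}
+\left(\frac{1-\rho_{0}}{1-\rho}\right)^{2}-2\right]
\]
to $E[u^{+\prime}Au^{+}|\Z]$ at $f_{1}=f_{1,0}$ and $\delta=\delta_{0}$. For
$\rho_{0}=13/15$ this is zero at $\rho=1/3$, where the two ratios are $7/5$ and
$1/5$. The linear moments have mean zero at $(\rho,f_{1,0},\delta_{0})$ for
every $\rho$, so no choice of $H$ removes the second root.

\section{Conclusions}\label{sec:concl}

The identification theorem of KPZ rests on three elementary facts. The
residualized instrument isolates the scale factor $f_{1}$. Classmates are
interchangeable, so every admissible quadratic moment is a positive combination
of the class level moments built from $M_{c}$. Each of these has the sign of
$\rho_{0}-\rho$ by a difference of squares. The last fact holds for symmetric
networks and heteroskedastic students alike. We have not revisited the
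consistency and asymptotic normality results of KPZ, which require their
additional convergence assumptions.

\appendix

\section*{Appendix}

\section{Proofs}

Fix a regular conditional distribution of $(y_{2},\epsilon)$ given $\Z$, and
write $\Eb$ for expectation under it. Outside a single null set this
distribution has finite second moments, and \eqref{eq:eps} and the assumptions
on the instruments hold. We argue at a point outside that set, where $H$, $A$,
$M$ and the class types are constants.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Subtracting $(I+\rho M)e$ from both sides of the hypothesis gives
\eqref{eq:d}. Subtracting both sides from $(I+\rho_{0}M)u$ gives
$(I+\rho_{0}M)d=(\rho_{0}-\rho)Mu$. Add the two equations and premultiply by
$d'$. Since $M$ is symmetric, $d'M(u+e)=u'Mu-e'Me$, and \eqref{eq:key} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\gamma$ and let $e=\Omega(\gamma)^{-1/2}\epsilon$. By \eqref{eq:eps}, the
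entries of $e$ have mean zero and are uncorrelated, and
$\Eb[e_{c}e_{c}']=\sigma_{c}^{2}I_{c}$ with
$\sigma_{c}=\gamma_{\tau_{c},0}/\gamma_{\tau_{c}}>0$. By \eqref{eq:diff},
\begin{equation}
u^{+}=V\left[(f_{1,0}-f_{1})y_{2}+X(\delta_{0}-\delta)
+(I+\rho_{0}M)\epsilon\right].\label{eq:res}
\end{equation}
At $\theta=\theta_{0}$ this equals $e$. Because $A$ has zero diagonal, both
moments then have mean zero. For the converse, suppose that
$\Eb[m_{n}(\theta,\gamma)]=0$.

We start with the linear moments. The vector $\tilde{z}$ is a linear
combination of the columns of $H$, and $\tilde{z}'VX=0$. Hence \eqref{eq:res}
gives
\[
0=\tilde{z}'\Eb[u^{+}]=(f_{1,0}-f_{1})\,\tilde{z}'V\Eb[y_{2}],
\]
and $f_{1}=f_{1,0}$ by Assumption \ref{as:rank}. Next,
$0=X'\Eb[u^{+}]=X'VX(\delta_{0}-\delta)$, and $\delta=\delta_{0}$ because
$X'VX$ is positive definite.

We turn to the quadratic moment. In class $c$, equation \eqref{eq:res} now
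reads
\begin{equation}
(I_{c}+\rho M_{c})u_{c}^{+}=(I_{c}+\rho_{0}M_{c})e_{c}.\label{eq:link}
\end{equation}
Relabeling the students in the class changes neither $M_{c}$ nor
$\Eb[e_{c}e_{c}']$. By \eqref{eq:link} it therefore does not change
$\Eb[u_{c}^{+}u_{c}^{+\prime}]$, so all off-diagonal entries of this matrix are
equal. The matrices $A_{c}$ and $a_{c}M_{c}$ both have zero diagonal, and the
entries of each sum to $n_{c}a_{c}$. Consequently
\begin{equation}
\Eb[u_{c}^{+\prime}A_{c}u_{c}^{+}]=a_{c}\Eb[u_{c}^{+\prime}M_{c}u_{c}^{+}].
\label{eq:relabel}
\end{equation}
Apply Lemma \ref{lem:key} to \eqref{eq:link}, with $d_{c}=u_{c}^{+}-e_{c}$.
Since $\Eb[e_{c}'M_{c}e_{c}]=0$, equations \eqref{eq:key} and
\eqref{eq:relabel} give
\begin{equation}
(\rho_{0}-\rho)\,\Eb[u^{+\prime}Au^{+}]
=\sum_{c=1}^{C}a_{c}\,
\Eb\left[d_{c}'\left\{(I_{c}+\rho M_{c})+(I_{c}+\rho_{0}M_{c})\right\}
d_{c}\right].\label{eq:sum}
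\end{equation}
The left side is zero, each $a_{c}$ is positive, and each matrix in braces is
positive definite. Thus $d_{c}=0$ with conditional probability one, and
\eqref{eq:d} gives $(\rho_{0}-\rho)M_{c}e_{c}=0$. But $e_{c}$ has a nonsingular
covariance matrix and $M_{c}\neq0$, so $\Eb\|M_{c}e_{c}\|^{2}>0$. Hence
$\rho=\rho_{0}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
The derivation of \eqref{eq:sum} uses only $f_{1}=f_{1,0}$ and
$\delta=\delta_{0}$. By \eqref{eq:norm}, the quadratic form in that equation is
at least $(1-|\rho_{0}|)\|d_{c}\|^{2}$. By \eqref{eq:norm} and \eqref{eq:d},
$2\|d_{c}\|\geq|\rho_{0}-\rho|\,\|M_{c}e_{c}\|$. Finally,
\[
\Eb\|M_{c}e_{c}\|^{2}=\frac{\sigma_{c}^{2}n_{c}}{n_{c}-1}
\geq\frac{n_{c}}{K_{\gamma}^{4}(\bar{n}-1)}.
\]
Insert these bounds in \eqref{eq:sum} and, for $\rho\neq\rho_{0}$, divide by
$n|\rho_{0}-\rho|$. The case $\rho=\rho_{0}$ is trivial.
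\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:net}]
The bound $|x'M_{c}x|\leq x'x$ and equation \eqref{eq:relabel} now hold by
hypothesis. The rest of the proof of Theorem \ref{thm:main} uses only that
$M_{c}$ is symmetric and nonzero with zero diagonal, and that the entries of
$e$ are uncorrelated with mean zero and positive variances. These properties
still hold.
\end{proof}

\end{document}
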